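# The Inertial Tâtonnement: Nearly Dimension-Free Price Updates for Market Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, He, Jiang and Ye recently gave two second-order tâtonnement processes for Fisher markets with additively homogeneous utilities. One needs a number of Newton steps that grows polynomially with the number of goods $n$. The other converges superlinearly, provided that no positive spending share is small. We remove both limitations. Let $\kappa$ measure the spread of the elasticities of substitution, and let $w_{\min}$ be the smallest budget share. Our process reaches excess demand at most $\epsilon$ in absolute value after $O(\sqrt\kappa\log^8(n/w_{\min}\cdot\kappa))$ rounds that solve no linear system, followed by $\lceil\log_2\log_2(1/\epsilon)\rceil$ Newton steps. It is deterministic, and these counts do not depend on the utility coefficients. For a common exponent, the factor $\sqrt\kappa$ improves quadratically on proportional response and is optimal among local processes. In Leontief markets, the potential gap falls below $\epsilon$ in $\widetilde O(\epsilon^{-1/2})$ rounds of aggregate demand, with only polylogarithmic dependence on $n$.

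## 1. Introduction

A Fisher market has $n\ge2$ divisible goods, each in unit supply, and $m$ players. Player $i$ has a concave utility $u_i$ and a budget $w_i>0$, with $\sum_iw_i=1$. Every good is valued by some player. At prices $p>0$, the *best responses* and the *excess demand* are
$$x_i(p)\in\arg\max\{u_i(x):x\ge0,\ \langle p,x\rangle\le w_i\},\qquad z(p)=\sum_ix_i(p)-\mathbf 1 .$$
We call $p$ an *$\epsilon$-approximate equilibrium* if $\|z(p)\|_\infty\le\epsilon$. A tâtonnement looks for one by repeatedly posting prices and collecting responses. We ask how many such rounds are needed.

We consider the additively homogeneous family of Zhang et al. (2025). Up to a positive power, its members are the CES utilities with exponents $r_i<1$, $r_i\neq0$. Let $\sigma_i=1/(1-r_i)$ be the elasticity of substitution, and put
$$\sigma_+=\max\{1,\max_i\sigma_i\},\qquad\sigma_-=\min\{1,\min_i\sigma_i\},\qquad\kappa=\sigma_+/\sigma_-,\qquad w_{\min}=\min_iw_i .$$

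### 1.1 Related work and motivation

**Second-order processes.** Smale (1976) proposed adjusting prices by Newton's method. Zhang et al. (2025) observed that, in the additive family, best responses determine the Jacobian of $z$. They derived two interior-point methods from this fact.

Their Theorem 5.1 states a bound of $O(\sqrt n\log(\mu_0/\epsilon))$ Newton steps, where $\mu_0$ is the initial barrier parameter. The theorem prescribes
$$Q\le\frac{\epsilon}{14\epsilon+4T_\varphi(\sqrt n+1)},\qquad T_\varphi=\sum_iw_i\max\{6\sigma_i^2,2\},$$
and multiplies the barrier parameter by $1-Q/(2Q+\sqrt n)$ in each step. The stated bound therefore hides a factor $1/Q$, and the schedule has $\Omega(nT_\varphi/\epsilon)$ steps.

Their Theorem 5.2 gives a superlinear rate. It assumes a uniform bound on the reciprocals of the positive spending shares, and its constant contains the cube of that bound. For a player who values every good, the bound is at least $n$.

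**First-order processes.** Entropic tâtonnement is a mirror descent on a convex potential (Cheung, Cole and Devanur 2013), and so is proportional response (Birnbaum, Devanur and Xiao 2011). For general CES markets, the proportional response of Cheung, Cole and Tao (2018) needs on the order of $\sigma_++1/\sigma_-$ rounds per digit of accuracy. For Leontief markets, these methods reach potential gap $\epsilon$ in $O(1/\epsilon)$ rounds; see also Goktas, Zhao and Greenwald (2023).

**Acceleration.** Chen, Jiang and So (2025) accelerate price adjustment in linear and quasi-linear markets. Their condition number contains the ratio of the total budget to the smallest price, which is at least $n$. They also use convexity in logarithmic prices, which fails for complements.

Entropic geometry avoids the factor $n$, but smoothness relative to a Bregman kernel does not by itself permit acceleration (Dragomir et al. 2022). Hanzely, Richtárik and Xiao (2021) observed accelerated behavior numerically on related Poisson problems.

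### 1.2 Contributions

Our main result, Theorem 5.2, gives an $\epsilon$-approximate equilibrium of any market in the additive family after
$$O\big(\sqrt\kappa\,\log^8(n\kappa/w_{\min})\big)\ \text{light rounds}\quad+\quad\lceil\log_2\log_2(1/\epsilon)\rceil\ \text{Newton steps}.$$
A light round takes time linear in the number of nonzero utility coefficients. Between the two phases, each good solves one scalar equation. The process uses only best responses and exponents, and needs no assumption on spending shares or on the distribution of players.

- **Against the interior-point processes.** The dependence on $n$ becomes polylogarithmic and the dependence on $\epsilon$ doubly logarithmic. For a common exponent, $\kappa$ equals the condition-number bound in Theorem 4.2 of Zhang et al. Up to logarithms, our whole first phase thus costs what their Krylov bound charges for one Newton system.
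- **Against first-order processes.** We always have $\sqrt\kappa\le\max\{\sigma_+,1/\sigma_-\}$. The gain in the elasticity factor is quadratic when all players have complementary preferences, or all have substitute preferences. For Leontief markets we improve $O(1/\epsilon)$ to $\widetilde O(\epsilon^{-1/2})$ without a polynomial factor in $n$ or $m$. We know of no earlier bound of this kind for complements.
- **Optimality.** Even for a common exponent, local processes need $\Omega(\sqrt\kappa)$ rounds (Theorem 6.1).

The main idea concerns the implicit momentum step. Such a step gives an accelerated rate but is usually hard to compute. When goods are complements, we show that the optimality condition of one step makes the next step well conditioned. A lifting then turns substitutes into complements.

Several ingredients are borrowed. Implicit momentum comes from accelerated proximal point methods (Güler 1992, Monteiro and Svaiter 2013). Separate running averages for the terms of a sum appear in Lan and Zhou (2018). Lemma 4.1 is a linearly convergent form of the truncated-gradient argument of Allen-Zhu and Orecchia (2015).

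### 1.3 Organization

Section 2 describes the processes. Section 3 studies the lifted market, and Section 4 the implicit steps. Section 5 states the convergence theorems, and Section 6 gives an application and the lower bound. Proofs are in the appendices.

## 2. Preliminaries and Overview of the Approach

Operations on vectors act coordinatewise, $|v|$ is the $\ell_1$-norm, and $[a]_+=\max\{a,0\}$. We count exact operations on reals, including $\exp$ and $\log$. Let
$$D(a,b)=\sum_j\Big(a_j\log\frac{a_j}{b_j}-a_j+b_j\Big),\qquad H(a,b)=\sum_j(\sqrt{a_j}-\sqrt{b_j})^2 .$$
We use the elementary facts $H\le D$, $|b|\le2D(a,b)+2|a|$, and
$$\langle\log(b/c),a-b\rangle=D(a,c)-D(a,b)-D(b,c).\tag{2.1}$$

### 2.1 The potential function

Normalize $u_i$ to be homogeneous of degree one. The cost of one unit of utility then has the form
$$c_i(p)=\Big(\sum_ja_{ij}p_j^{1-\sigma_i}\Big)^{1/(1-\sigma_i)},\qquad a_i\ge0,\ a_i\neq0 .$$
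It is concave, nondecreasing and homogeneous of degree one. We also allow $\sigma_i=0$, the Leontief case. The *bidding vector* $\gamma_i(p)$ lists the spending shares $\gamma_{ij}=p_jx_{ij}/w_i$. We have
$$x_{ij}(p)=w_ia_{ij}p_j^{-\sigma_i}c_i(p)^{\sigma_i-1},\qquad\Big(\frac{c_i(q)}{c_i(p)}\Big)^{1-\sigma_i}=\sum_j\gamma_{ij}(p)\Big(\frac{q_j}{p_j}\Big)^{1-\sigma_i}.\tag{2.2}$$

The dual Eisenberg–Gale potential is
$$\varphi(p)=|p|-\sum_iw_i\log c_i(p).$$
It is convex, and $\nabla\varphi=-z$. Let $p^*\ge0$ be a minimizer and let $\Delta(p)=\varphi(p)-\varphi(p^*)$ be the *gap*. Homogeneity gives $|p^*|=1$. If $\sigma_->0$, then $p^*>0$ and $z(p^*)=0$.

For a target gap $\epsilon\in(0,1)$, set $\Lambda=\max\{\Lambda_0,\ n\sigma_+/(\epsilon w_{\min})\}$, $L=\log\Lambda$, and
$$\mu=\frac{\max\{\sigma_-,\epsilon\}}{L^3},\qquad\tau=\frac1L\sqrt{\frac{\mu}{\sigma_+}},\qquad\eta=\frac\tau\mu,\qquad\delta=\Lambda^{-3},\qquad\zeta=\Lambda^{-20}.$$
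All constants in $O(\cdot)$ are absolute. The absolute constant $\Lambda_0$ is chosen last, so we may assume that $L$ is large. In particular,
$$\sigma_+\tau\eta=L^{-2},\qquad nm\le\Lambda,\qquad\mu\ge\Lambda^{-2},\qquad\Lambda^{-1}\le\tau\le\eta\le\Lambda.\tag{2.3}$$

### 2.2 The lifted market

Let $\mathcal C=\{i:\sigma_i<1\}$ and $\mathcal S=\{i:\sigma_i>1\}$. Each player in $\mathcal S$ receives a private coordinate $t_i$. The lifted price vector is $v=(p,t)$, of dimension $N\le n+m$.

Fix an anchor price $\bar p$ and put $\bar v=(\bar p,(w_i)_{i\in\mathcal S})$. An *edge* is a pair $e=(i,j)$ with $i\in\mathcal S$ and $a_{ij}>0$. It is incident to the coordinates $t_i$ and $p_j$. With $s_e=s_i=\sigma_i-1$, define
$$\ell_e(v)=\log\frac{p_jt_i}{\bar p_jw_i},\qquad F_e(\lambda)=\frac{w_i\gamma_{ij}(\bar p)}{s_e}\exp(-s_e\lambda).$$
The *lifted potential* is the convex function
$$\Psi(v)=|v|-\sum_{i\in\mathcal C}w_i\log c_i(p)+\sum_eF_e(\ell_e(v))+\mu D(v,\bar v).$$
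Let $v^\circ=(p^\circ,t^\circ)$ be its minimizer over $v\ge\delta\mathbf 1$.

If $\eta<1$, let $\mathcal E$ be the set of all edges. If $\eta\ge1$, let $\mathcal E=\emptyset$. Define $g$ and $d=-\nabla g$ by
$$\Psi(v)=|v|+g(v)+\sum_{e\in\mathcal E}F_e(\ell_e(v))+\mu D(v,\bar v).$$
For lifted vectors, $j$ ranges over all $N$ coordinates, and $\sum_{e\ni j}$ runs over the edges of $\mathcal E$ incident to $j$.

### 2.3 The price-updating processes

A *state* consists of a lifted price $v$, a running average $y$, and a memory $\lambda_e$ for each $e\in\mathcal E$. The memory is capped at the value $\bar\lambda_e$ defined by $F_e(\bar\lambda_e)=\zeta$.

For a trial vector $u>0$, put
$$y(u)=(1-\tau)y+\tau u,\qquad\lambda_e(u)=(1-\tau)\lambda_e+\tau\ell_e(u),\qquad b_e(u)=-F_e'(\lambda_e(u)).$$
With $\tilde v=v^{1-\tau}\bar v^{\tau}$, the demand and the residual at $u$ are
$$X_j(u)=d_j(y(u))+\sum_{e\ni j}\frac{b_e(u)}{u_j},\qquad\xi(u)=\eta\,(X(u)-\mathbf 1)-\log(u/\tilde v).$$
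Then $\xi=-\nabla\Phi$, where
$$\Phi(u)=\eta|u|+\frac\eta\tau\Big(g(y(u))+\sum_{e\in\mathcal E}F_e(\lambda_e(u))\Big)+D(u,\tilde v).$$
One implicit step minimizes $\Phi$ over $u\ge\delta\mathbf 1$. We call $u\ge\delta\mathbf 1$ *accurate* if
$$\xi(u)\le\zeta\mathbf 1\quad\text{and}\quad\langle-\xi(u),u-\delta\mathbf 1\rangle\le\zeta .$$
Let $\underline u=\max\{\delta\mathbf 1,\ \exp(-2\eta)\,v\}$, and let $K=O(L)$ be the constant of Lemma 4.3.

> **Process 1: Inertial tâtonnement (Inert).** Start from $\bar p=\mathbf 1/n$ and run $O(L^2)$ *stages* as follows.
>
> 1. Form $\Psi$ from the bidding vectors at $\bar p$. Set $v=y=5L\mathbf 1$ and $\lambda_e=\min\{\ell_e(v),\bar\lambda_e\}$.
> 2. Run $O(L/\tau)$ *steps*. In each step, start from $u=v$ and run $O(L^2)$ *rounds* of
> $$u_j\leftarrow\max\Big\{\underline u_j,\ u_j\exp\Big(\frac{\max\{\xi_j(u),-K\}}{10K}\Big)\Big\}\quad\text{for all }j.\tag{2.4}$$
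> Then set $y\leftarrow y(u)$, $\lambda_e\leftarrow\min\{\lambda_e(u),\bar\lambda_e\}$ and $v\leftarrow u$.
> 3. Replace $\bar p$ by the price part of $v$.
>
> Return $\bar p$.

In a round, the players in $\mathcal C$ report their best responses to the price part of $y(u)$. If $\mathcal S=\emptyset$, the auctioneer therefore needs only the aggregate excess demand. The contribution of a player in $\mathcal S$ is computed from her bidding vector at $\bar p$, her exponent and her part of the state. Either she or the auctioneer can do this.

> **Process 2: Second-order tâtonnement (InertNewton).** Assume $\sigma_->0$.
>
> 1. Run Inert with the target gap $\epsilon_0$ of Theorem 5.2, obtaining $p$.
> 2. For each good $j$, let $\hat p_j$ solve the monotone scalar equation
> $$\sum_ix_{ij}(p)\,(\hat p_j/p_j)^{-\sigma_i}=1.\tag{2.5}$$
> 3. Starting from $\hat p$, take Newton steps $p\leftarrow p-\nabla z(p)^{-1}z(p)$.

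The Jacobian in the last line is assembled from the bidding vectors, as in Zhang et al. (2025).

## 3. Growth of the Potential and Properties of the Lifting

We first record what a small gap implies.

**Lemma 3.1 (Growth).** *Let $p>0$, $\rho_i=c_i(p^*)/c_i(p)$ and $A=|p|-\sum_iw_i/\rho_i$. Then $A\ge0$, and*
$$\Delta(p)=A+\sum_iw_i\Big(\frac1{\rho_i}-1+\log\rho_i\Big),\qquad|p|\le2+2\Delta(p),\qquad\Delta(p)\ge\frac{\sigma_-}2H(p^*,p).$$

Up to an additive constant, $\Psi$ majorizes $\varphi$. A stage is thus a majorization–minimization step, and its rate does not involve the elasticities.

**Lemma 3.2 (Progress of a stage).** *Suppose that $\bar p\ge\delta\mathbf 1$ and $\Delta(\bar p)\le L$. Then $|v^\circ|\le5L$, and for an absolute $c>0$,*
$$\Delta(p^\circ)\le(1-c/L)\,\Delta(\bar p)+O(\epsilon/L^2).$$

The purpose of the lifting is that all coordinates now behave as complements.

**Lemma 3.3 (Complementarity).** *The function $g$ is convex. Each $d_j$ is nonnegative, convex and nonincreasing in every coordinate, and*
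$$d((1-\tau)y)\le(1+\min\{1,3\sigma_+\tau\})\,d(y).$$
*The function $\Phi-D(\cdot,\tilde v)$ is convex, and all entries of $\nabla^2\Phi$ are nonnegative.*

## 4. Fast Solution of the Implicit Steps

The first lemma gives a condition under which (2.4) converges quickly. The curvature may be large at a coordinate, provided that the residual there is correspondingly negative.

**Lemma 4.1 (Truncated multiplicative updates).** *Let $u^*$ minimize $\Phi$ over $u\ge\underline u$. Suppose that $K\ge3$ and*
$$\xi_j(u)+(\nabla^2\Phi(u)\,u)_j\le K\qquad\text{for all }j\text{ and all }u\ge\underline u.\tag{4.1}$$
*Then each round (2.4) multiplies $\Phi(u)-\Phi(u^*)+D(u^*,u)$ by at most $1-1/(10K)$.*

For the rest of this section, $\bar p$ satisfies the hypotheses of Lemma 3.2. Write $B_f(a,b)=f(a)-f(b)-\langle\nabla f(b),a-b\rangle$. The *energy* of a state is
$$E=B_g(y,v^\circ)+\sum_{e\in\mathcal E}B_{F_e}(\lambda_e,\ell_e(v^\circ))+\mu D(v^\circ,v).$$

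**Lemma 4.2 (Energy decay).** *The initial state of a stage has $E\le\Lambda^2$. A step with an accurate $u$ gives $E^+\le(1-\tau)E+2\Lambda\zeta$. Hence accurate steps maintain $E\le\Lambda^2$ and $|v|\le\Lambda^5$.*

It remains to verify (4.1). The reason it holds is easiest to see when $\mathcal E=\emptyset$. Convexity of $d_j$ gives
$$X_j(u)-\langle\nabla X_j(u),u\rangle\le X_j(0)=d_j((1-\tau)y).$$
So demand plus curvature is controlled by the demand at the old average $y$. The previous step controls that demand: $\eta(d_j(y)-1)$ is at most the logarithm of a ratio of two prices, up to $\zeta$. This logarithm is $O(L)$, however large $\eta$ is.

**Lemma 4.3 (Every step is well conditioned).** *Condition (4.1) holds with $K=O(L)$ at every step of a stage, and $O(L^2)$ rounds produce an accurate $u$.*

## 5. Convergence Analysis

### 5.1 Convergence of Inert

**Theorem 5.1.** *For every market of Section 2.1, Leontief players included, Inert returns $p>0$ with $\Delta(p)\le\epsilon$ after*
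$$O\left(\sqrt{\frac{\sigma_+}{\max\{\sigma_-,\epsilon\}}}\ \log^8\frac{n\sigma_+}{\epsilon w_{\min}}\right)$$
*rounds.*

### 5.2 Convergence of InertNewton

Now let $\sigma_->0$. Equilibrium prices can be exponentially small in $1/\sigma_-$, and a small gap says little about such prices. Equation (2.5) recovers all of them to relative accuracy.

**Lemma 5.1 (Relative accuracy).** *If $\vartheta=\sqrt{3\Delta(p)/w_{\min}}<1$, the solution of (2.5) satisfies $\|\log(\hat p/p^*)\|_\infty\le\vartheta/\sigma_-$.*

In this norm, the region of quadratic convergence depends neither on the prices nor on the spending shares.

**Lemma 5.2 (Region of quadratic convergence).** *There is an absolute $c_0\in(0,1/4]$ such that the following holds with $R=c_0w_{\min}/\kappa^4$. If $h=\|p/p^*-\mathbf 1\|_\infty\le R$, then $\|z(p)\|_\infty\le h/(2R)$. Moreover, the Newton iterate $p^+$ is defined and satisfies $\|p^+/p^*-\mathbf 1\|_\infty\le h^2/(2R)$.*

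**Theorem 5.2 (Main theorem).** *Consider any market with additively homogeneous utilities. Let $\epsilon\in(0,1/2)$ and $\epsilon_0=w_{\min}(\sigma_-R)^2/12$.*

*(a) InertNewton returns $p>0$ with $\|z(p)\|_\infty\le\epsilon$ after $O(\sqrt\kappa\log^8(n\kappa/w_{\min}))$ rounds of Inert, one application of (2.5), and $\lceil\log_2\log_2(1/\epsilon)\rceil$ Newton steps.*

*(b) With target gap $\epsilon_0\epsilon^2$, no Newton step is needed: $\|z(\hat p)\|_\infty\le\epsilon$ after $O(\sqrt\kappa\log^8(n\kappa/(\epsilon w_{\min})))$ rounds.*

## 6. Further Applications and a Lower Bound

### 6.1 Leontief markets and likelihood maximization

For Leontief players, $c_i(p)=\langle a_i,p\rangle$. Rescaling $p$ to the simplex does not increase $\varphi$, so Theorem 5.1 gives the following.

**Corollary 6.1.** *Let $a_1,\dots,a_m\ge0$ be nonzero. An $\epsilon$-maximizer of $\sum_iw_i\log\langle a_i,p\rangle$ over the simplex can be found with $O(\epsilon^{-1/2}\log^8(n/(\epsilon w_{\min})))$ gradient evaluations, each followed by $O(n)$ operations.*

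This problem includes log-optimal portfolios (Cover 1984) and maximum-likelihood mixture weights. It is also the dual of proportionally fair packing. For that problem, the width-independent method of Criado, Martínez-Rubio and Pokutta (2022) takes $\widetilde O(1/\epsilon)$ iterations in our normalization.

### 6.2 The square root is necessary

Call a deterministic process *local* if goods and players communicate only along pairs with $a_{ij}>0$, once in each direction per round, and each good outputs its own price. Messages and local computation are unrestricted. Everyone may know $n$, $m$, $\epsilon$, the exponents and a lower bound on the budgets. The process of Theorem 5.2(b) is local.

**Theorem 6.1.** *Let $\kappa$ be large and let $\sigma\in\{\kappa,1/\kappa\}$. Every local process needs $\Omega(\sqrt\kappa)$ rounds to find a $\kappa^{-5}$-approximate equilibrium in some market with common elasticity $\sigma$ and $n,m,1/w_{\min}=O(\sqrt\kappa)$.*

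The proof adapts the path construction familiar from distributed optimization (Scaman et al. 2017).

## 7. Conclusion

Throughout the additive family, a second-order tâtonnement can reach its quadratic regime in $\widetilde O(\sqrt\kappa)$ light rounds. Among local processes this is optimal, up to logarithms, when $\sigma_+$ or $1/\sigma_-$ is bounded.

When both are large, a gap remains between our upper bound $\sqrt{\sigma_+/\sigma_-}$ and the lower bound $\sqrt{\max\{\sigma_+,1/\sigma_-\}}$. We have not treated linear utilities or constrained allocations. We have also not optimized the logarithmic factors or tested the processes numerically.

## Appendix A. Analysis of the Potential and the Lifting

### A.1 Proof of Lemma 3.1

Concavity and homogeneity give $c_i(p^*+hp)\ge c_i(p^*)+hc_i(p)$ for $h>0$. Hence
$$0\le\varphi(p^*+hp)-\varphi(p^*)\le h|p|-\sum_iw_i\log(1+h/\rho_i).$$
Dividing by $h$ and letting $h\to0$ gives $A\ge0$. The identity follows from $\Delta(p)=|p|-1+\sum_iw_i\log\rho_i$. Next,
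$$\Delta(p)\ge\varphi(p)-\varphi(p/|p|)=|p|-1-\log|p|\ge|p|/2-1 .$$

For the last claim we may assume $\sigma_->0$. Put $\theta=1-\sigma_-/2$ and $q=p/p^*$. By (2.2), $1/\rho_i$ is the power mean of $q$ of order $1-\sigma_i\le\theta$, with weights $\gamma_i(p^*)$. Monotonicity of power means and $\log a\le a-1$ give
$$-\log\rho_i\le\frac1\theta\sum_j\gamma_{ij}(p^*)(q_j^\theta-1).$$
Since $\sum_iw_i\gamma_i(p^*)=p^*$, we obtain
$$\Delta(p)\ge\frac1\theta\sum_jp_j^*\big(\theta(q_j-1)-q_j^\theta+1\big).$$
The weighted AM–GM inequality gives $q_j^\theta\le(1-\sigma_-)q_j+\sigma_-\sqrt{q_j}$. So the $j$th bracket is at least $\frac{\sigma_-}2(\sqrt{q_j}-1)^2$. ∎

### A.2 Proof of Lemma 3.2

*Majorization.* For $v=(p,t)$, let $T_i=t_i/w_i$ and $\varrho_i=c_i(p)/c_i(\bar p)$. By (2.2), the edge terms of player $i\in\mathcal S$ sum to
$$\frac{w_i}{s_i}(\varrho_iT_i)^{-s_i}\ge\frac{w_i}{s_i}-w_i\log(\varrho_iT_i).$$
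Therefore
$$\Psi(v)-\Psi(\bar v)\ge\varphi(p)-\varphi(\bar p)+\sum_{i\in\mathcal S}w_i(T_i-1-\log T_i).\tag{A.1}$$
The point $\bar v$ is feasible, so the left side is nonpositive at $v^\circ$. Lemma 3.1 and $T-1-\log T\ge\max\{0,T/2-1\}$ then give $|p^\circ|,|t^\circ|\le2L+2$. Thus $|v^\circ|\le5L$.

*A comparison point.* Take $\rho_i$ and $A$ from Lemma 3.1 at $\bar p$, and set
$$B=\sum_iw_i\frac{(\rho_i-1)^2}{\rho_i(\rho_i+1)},\qquad q=\frac{\bar p+p^*}2,\qquad T_i=\frac2{1+\rho_i},\qquad v'=(q,(w_iT_i)_{i\in\mathcal S}).$$
Concavity gives $c_i(q)/c_i(\bar p)\ge1/T_i$. So the sum of the edge terms is no larger at $v'$ than at $\bar v$. The term of each $i\in\mathcal C$ increases by at most $w_i\log T_i\le w_i(T_i-1)$. A direct calculation gives
$$\frac{1-|\bar p|}2+\sum_iw_i(T_i-1)=-\frac{A+B}2 .$$Also $D(v',\bar v)\le D(p^*,\bar p)+\sum_iw_i(T_i-1)^2\le D(p^*,\bar p)+B$.

Between $v'$ and the feasible point $v'+\delta\mathbf 1$, each partial derivative of $\Psi$ is at most $1+\mu\cdot O(L)\le2$. By (A.1),
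$$\Delta(p^\circ)-\Delta(\bar p)\le-\frac{A+B}4+\mu D(p^*,\bar p)+2N\delta.\tag{A.2}$$

*Comparison with the gap.* For $a>0$,
$$\frac1a-1+\log a\le O(1+[\log a]_+)\frac{(a-1)^2}{a(a+1)},\qquad a\log a-a+1\le O(1+[\log a]_+)(\sqrt a-1)^2 .$$
Indeed, in each case the ratio of the two sides is continuous and has finite limits at $0$, $1$ and $\infty$.

Since $p^*\le\bar p/\delta$, these inequalities give $\Delta(\bar p)\le O(L)(A+B)$ and $D(p^*,\bar p)\le O(L)H(p^*,\bar p)$. By Lemma 3.1,
$$\sigma_-H(p^*,\bar p)\le2\Delta(\bar p),\qquad H(p^*,\bar p)\le1+|\bar p|\le3+2\Delta(\bar p).$$
Hence $\mu D(p^*,\bar p)=O((\epsilon+\Delta(\bar p))/L^2)$. Substituting in (A.2) proves the lemma, because $L$ is large. ∎

### A.3 Proof of Lemma 3.3

For $i\in\mathcal C$, the function $-\log c_i$ is convex, and
$$x_{ij}(p)=\frac{w_ia_{ij}p_j^{-\sigma_i}}{\sum_ka_{ik}p_k^{1-\sigma_i}} .$$
The denominator is concave and nondecreasing. So $x_{ij}$ is either zero or log-convex. It is nonincreasing and homogeneous of degree $-1$.

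An edge term is a positive multiple of $(p_jt_i)^{-s_i}$, so it is convex. Its contributions to $d$ are monomials with negative exponents and total degree $-(2s_i+1)\ge-2\sigma_+$. They too are log-convex and nonincreasing.

If $\eta<1$, then $g$ contains no edge terms, and $d((1-\tau)y)=d(y)/(1-\tau)$. If $\eta\ge1$, then $\sigma_+\tau\le L^{-2}$, and $(1-\tau)^{-2\sigma_+}\le1+3\sigma_+\tau\le2$. Both cases give the stated bound.

Finally, $F_e(\lambda_e(u))$ is a monomial in $u$ with negative exponents. This gives the claims about $\Phi$. ∎

## Appendix B. Analysis of the Implicit Steps

### B.1 Proof of Lemma 4.1

Let $\alpha=1/(10K)$, $\xi=\xi(u)$ and $\hat\xi=\max\{\xi,-K\mathbf 1\}$. Let $u'$ be the next iterate, and put $h=u'-u$ and $P=\langle\xi,h\rangle$. By (4.1), $\xi\le K\mathbf 1$. Consequently,
$$|\hat\xi_j|=\min\{|\xi_j|,K\},\qquad\xi_jh_j\ge0,\qquad|h_j|\le1.06\,\alpha|\hat\xi_j|\,u_j .$$

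*Descent.* For $0\le s\le1$, let $u(s)=u+sh\ge0.9u$ and $M_j(s)=2K-\xi_j(u(s))$. By (4.1), $(\nabla^2\Phi(u(s))\,u(s))_j\le M_j(s)$. The Hessian is entrywise nonnegative and $|h_k|\le0.12\,u_k(s)$ for every $k$. Hence $|M_j'|\le0.12M_j$, and
$$M_j(s)\le1.13\,(2K+|\xi_j|).$$

Any symmetric, entrywise nonnegative matrix $G$ satisfies $h^\top Gh\le\sum_j(Ga)_jh_j^2/a_j$ for $a>0$. Using also $(2K+|\xi_j|)|\hat\xi_j|\le3K|\xi_j|$, we get
$$h^\top\nabla^2\Phi(u(s))\,h\le\frac{1.13}{0.9}\cdot1.06\cdot3\alpha K\cdot P\le P .$$
Taylor's formula now gives $\Phi(u)-\Phi(u')\ge P/2$.

*Distance.* The update satisfies $\langle\log(u'/u)-\alpha\hat\xi,\ u^*-u'\rangle\ge0$. By (2.1),
$$D(u^*,u')-D(u^*,u)\le\alpha\big(\langle\hat\xi,h\rangle+\langle\hat\xi-\xi,u-u^*\rangle+\langle\xi,u-u^*\rangle\big).$$
We bound the three inner products in turn.

- The first is at most $P$.
- The second involves only coordinates with $\xi_j<-K$. For these, either $u_j'=\underline u_j$ or $u_j'=\exp(-0.1)u_j$. In both cases $u_j-u_j^*\le11|h_j|$. So it is at most $11P$.
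- The third is at most $-(\Phi(u)-\Phi(u^*)+D(u^*,u))$, because $\Phi-D(\cdot,\tilde v)$ is convex.

Since $12\alpha P\le P/2\le\Phi(u)-\Phi(u')$, the lemma follows. ∎

### B.2 Proof of Lemma 4.2

Put $\ell_e^\circ=\ell_e(v^\circ)$, $b_e^\circ=-F_e'(\ell_e^\circ)$ and $X^\circ=d(v^\circ)+\sum_{e\in\mathcal E}b_e^\circ\nabla\ell_e(v^\circ)$. Note that
$$B_{F_e}(\lambda,\ell_e^\circ)=F_e(\lambda)+b_e^\circ\lambda+\text{const}.$$
Lowering $\lambda$ to the cap therefore raises this quantity by at most $F_e(\bar\lambda_e)=\zeta$.

*Initial state.* Optimality of $v^\circ$ gives $X^\circ\le\mathbf 1+\mu\log(v^\circ/\bar v)\le2\cdot\mathbf 1$. Initially $v=y=5L\mathbf 1\ge v^\circ$. The functions $g$ and $F_e$ are nonincreasing and $\ell_e$ is concave, so
$$E\le\langle X^\circ,v\rangle+\Lambda\zeta+\mu|v|\le16LN\le\Lambda^2 .$$

*One step.* Apply the tangent inequality for the convex function $B_g(\cdot,v^\circ)$ at $y(u)$. Evaluate it at $y$ and at $v^\circ$, with weights $1-\tau$ and $\tau$. This gives
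$$B_g(y(u),v^\circ)\le(1-\tau)B_g(y,v^\circ)+\tau\langle d(y(u))-d(v^\circ),\ v^\circ-u\rangle .$$
In the same way,
$$B_{F_e}(\lambda_e(u),\ell_e^\circ)\le(1-\tau)B_{F_e}(\lambda_e,\ell_e^\circ)+\tau(b_e(u)-b_e^\circ)(\ell_e^\circ-\ell_e(u)).$$
By concavity of $\ell_e$, the last term is at most $\tau\langle b_e(u)\nabla\ell_e(u)-b_e^\circ\nabla\ell_e(v^\circ),\ v^\circ-u\rangle$. So the final terms of these inequalities sum to at most $\tau\langle X(u)-X^\circ,v^\circ-u\rangle$.

Accuracy of $u$ and optimality of $v^\circ$ give
$$\langle\xi(u),v^\circ-u\rangle\le\zeta(1+5L),\qquad\langle\mathbf 1-X^\circ+\mu\log(v^\circ/\bar v),\ v^\circ-u\rangle\le0 .$$
Add $\mu$ times the first inequality to $\tau=\mu\eta$ times the second, and use (2.1):
$$\begin{aligned}\tau\langle X(u)-X^\circ,v^\circ-u\rangle&\le\mu\big\langle(1-\tau)\log(u/v)+\tau\log(u/v^\circ),\ v^\circ-u\big\rangle+\zeta\\&\le(1-\tau)\mu D(v^\circ,v)-\mu D(v^\circ,u)+\zeta .\end{aligned}$$
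Capping adds at most $\Lambda\zeta$, which proves the recursion.

Since $\tau\ge1/\Lambda$, the recursion preserves $E\le\Lambda^2$. Finally, $|v|\le2E/\mu+10L\le\Lambda^5$. ∎

### B.3 Proof of Lemma 4.3

For the current state, write $b_e=-F_e'(\lambda_e)$ and $\theta_e=[\lambda_e-\ell_e(v)]_+$. We show by induction that every step is accurate and that every state satisfies
$$\eta\Big(d_j(y)+\sum_{e\ni j}\frac{b_e}{v_j}-1\Big)\le9L,\tag{I1}$$
$$\eta\tau\sum_{e\ni j}\frac{s_eb_e}{v_j}\le21L,\tag{I2}$$
$$\lambda_e+\frac{\tau\theta_e^2}{8\eta}\le\bar\lambda_e.\tag{I3}$$

Initially $v=y=5L\mathbf 1\ge\bar v$. Before capping, the players spend at most $1$ on each coordinate, so each demand is at most $1/(5L)$. Capping raises each $b_e$ by at most $s_e\zeta$, and $\theta_e=0$. Thus (I1)–(I3) hold.

Now assume that they hold and that all previous steps were accurate. By Lemma 4.2, the coordinates of $v$, $\bar v$ and $\tilde v$ lie in $[\Lambda^{-3},\Lambda^5]$. Hence
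$$\|\log(\tilde v/v)\|_\infty\le8L\tau=8L\mu\eta\le\eta.\tag{B.1}$$

*Step 1: a bid can at most double.* By (I1) and (2.3), $b_e\le\Lambda^7$. Moreover, $s_e(\bar\lambda_e-\lambda_e)=\log(b_e/(s_e\zeta))$. So (I3) gives
$$(s_e\tau\theta_e)^2\le8\eta\tau s_e\log\frac{b_e}{s_e\zeta}\le8\eta\tau\cdot28L\sigma_+=\frac{224}L,$$
where we used $s\log(1/s)\le1$.

Let $u\ge\underline u$ and $h_j=\log(u_j/v_j)\ge-2\eta$. For $e\ni j$,
$$\lambda_e-\lambda_e(u)=\tau(\lambda_e-\ell_e(u))\le\tau(\theta_e+4\eta-[h_j]_+).$$
Since $s_e\tau\eta\le L^{-2}$ and $L$ is large,
$$b_e(u)\le2b_e\exp(-s_e\tau[h_j]_+).\tag{B.2}$$

*Step 2: condition (4.1).* Differentiation gives
$$\begin{aligned}\xi_j(u)+(\nabla^2\Phi(u)\,u)_j={}&\eta\big(d_j(y(u))-\tau\langle\nabla d_j(y(u)),u\rangle-1\big)\\&+\eta\sum_{e\ni j}(2+2s_e\tau)\frac{b_e(u)}{u_j}+\Big(1-\log\frac{u_j}{\tilde v_j}\Big).\end{aligned}$$

- By convexity of $d_j$, the first term is at most $\eta(d_j((1-\tau)y)-1)$. By Lemma 3.3 and (I1), this is at most $18L+3\sigma_+\tau\eta$.
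- The second term is present only when $\eta<1$. Then $u_j\ge\exp(-2)v_j$, so (B.2), (I1) and (I2) bound it by $O(L)$.
- The third term is at most $1+8L$.

Thus (4.1) holds with $K=O(L)$.

*Step 3: the rounds reach an accurate point.* Let $u^*$ minimize $\Phi$ over $u\ge\delta\mathbf 1$. Its optimality conditions are
$$\xi(u^*)\le0,\qquad\langle\xi(u^*),u^*-\delta\mathbf 1\rangle=0.\tag{B.3}$$
The first condition, $X\ge0$ and (B.1) imply $u^*\ge\underline u$. Also $u^*$ is accurate, so Lemma 4.2 gives $|u^*|\le\Lambda^5$.

At the starting point $u=v$, the quantity in Lemma 4.1 is at most
$$\langle\xi(v),u^*-v\rangle\le K|u^*|+2\eta|v|\le\Lambda^7 .$$
Recall that $H\le D$ and $u^*\ge\delta\mathbf 1$. For any fixed $C$, Lemma 4.1 therefore gives $\|\log(u/u^*)\|_\infty\le\Lambda^{-C}$ after $O(KL)$ rounds.

On the segment from $u^*$ to $u$ we have $-2\Lambda\le\xi_j\le K$. By (4.1), the nonnegative rows of the Hessian there satisfy $(\nabla^2\Phi(u)\,u)_j\le3\Lambda$. Hence $\|\xi(u)-\xi(u^*)\|_\infty=O(\Lambda^{1-C})$. For a large absolute $C$, (B.3) shows that $u$ is accurate. In particular, $|u|\le\Lambda^5$.

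*Step 4: the invariants persist.* From $\xi(u)\le\zeta\mathbf 1$ and (B.1),
$$\eta(X_j(u)-1)\le8L+\zeta,\qquad\eta X_j(u)\le h_j+3\eta.\tag{B.4}$$
Capping raises each bid by at most $s_e\zeta$. This adds less than $1$ to the left sides of (I1) and (I2). So the first bound in (B.4) gives (I1).

For (I2), split the edges at $j$ into two groups. If $s_e\tau h_j\ge20L$, then $b_e(u)\le2\Lambda^{-13}$ by (B.2). These edges contribute less than $1$ in total. By (B.4), the remaining edges contribute at most
$$\max_e(s_e\tau)\cdot(h_j+3\eta)\le20L+1,$$
where the maximum is over those edges. This gives (I2).

For (I3), let $\theta=\lambda_e(u)-\ell_e(u)=(1-\tau)(\lambda_e-\ell_e(u))$. If $\theta\le0$, then (I3) holds after capping. If $\theta>0$, then $\theta\le\theta_e+4\eta$ and $\lambda_e(u)\le\lambda_e-\tau\theta$, so the cap is inactive. Furthermore,
$$\theta^2-\theta_e^2\le2\theta(\theta-\theta_e)\le8\eta\theta .$$
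Hence the left side of (I3) does not increase. This completes the induction. ∎

## Appendix C. Detailed Convergence Analysis

### C.1 Proof of Theorem 5.1

Since $p^*\le\mathbf 1$, the first anchor satisfies $\Delta(\mathbf 1/n)\le\log n\le L$.

Consider a stage whose anchor satisfies the hypotheses of Lemma 3.2. By Lemmas 4.2 and 4.3, after $O(L/\tau)$ steps,
$$E\le\Lambda^{-18}+2\Lambda\zeta/\tau\le3\Lambda^{-18}.$$
Thus $H(v^\circ,v)\le3\Lambda^{-16}$. As $v^\circ\ge\Lambda^{-3}\mathbf 1$, this gives $\|\log(v/v^\circ)\|_\infty\le\Lambda^{-6}$.

By monotonicity and homogeneity of $c_i$, the new anchor $\bar p^+$ has $\varphi(\bar p^+)\le\varphi(p^\circ)+O(L\Lambda^{-6})$. Lemma 3.2 now gives
$$\Delta(\bar p^+)\le(1-c/L)\Delta(\bar p)+O(\epsilon/L^2).$$
So the hypotheses of that lemma persist. After $O(L^2)$ stages, the gap is at most $\epsilon/2+O(\epsilon/L)\le\epsilon$.

The number of rounds is $O(L^5/\tau)$, and $1/\tau=L^{5/2}\sqrt{\sigma_+/\max\{\sigma_-,\epsilon\}}$. ∎

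### C.2 Proof of Lemma 5.1

For real $a$ we have $\exp(-a)-1+a\ge\min\{a^2,1\}/3$. Lemma 3.1 therefore gives $|\log\rho_i|\le\vartheta$ for every $i$.

Write $x_{ij}^*=x_{ij}(p^*)$. By (2.2), equation (2.5) reads
$$\sum_ix_{ij}^*\,(\hat p_j/p_j^*)^{-\sigma_i}\rho_i^{1-\sigma_i}=1,\qquad\text{where }\sum_ix_{ij}^*=1 .$$
Note that $|1-\sigma_i|/\sigma_i\le1/\sigma_-$. If $\log(\hat p_j/p_j^*)>\vartheta/\sigma_-$, every factor multiplying $x_{ij}^*$ would be below $1$, which is impossible. The opposite case is symmetric. ∎

### C.3 Proof of Lemma 5.2

Write $\gamma_i=\gamma_i(p^*)$ and $Z(q)=z(p^*(\mathbf 1+q))$. All norms here are $\ell_\infty$-norms or the induced operator norms. By (2.2),
$$Z_j(q)+1=\sum_ix_{ij}^*\,\frac{(1+q_j)^{-\sigma_i}}{\sum_k\gamma_{ik}(1+q_k)^{1-\sigma_i}} .$$
For $\|q\|\le1/(4\sigma_+)$, each power in this formula lies in $[1/2,2]$. Its first two derivatives are $O(\sigma_+)$ and $O(\sigma_+^2)$. Both sums are convex combinations. So on this ball $\|\nabla Z\|\le C\kappa$, and $\nabla Z$ is $C\kappa^2$-Lipschitz, for an absolute $C\ge1$.

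We next bound the inverse of $\nabla Z(0)$. Suppose that $f=-\nabla Z(0)q$ has $\|f\|\le1$. Explicitly,
$$f_j=\sum_ix_{ij}^*\big(\sigma_iq_j+(1-\sigma_i)\langle\gamma_i,q\rangle\big).\tag{C.1}$$
Since $p_j^*x_{ij}^*=w_i\gamma_{ij}$,
$$W:=\sum_jp_j^*q_jf_j=\sum_iw_i\big(\sigma_i\operatorname{Var}_{\gamma_i}(q)+\langle\gamma_i,q\rangle^2\big)\ge\sigma_-\sum_jp_j^*q_j^2 .$$
Cauchy–Schwarz gives $W^2\le\sum_jp_j^*q_j^2$, so $W\le1/\sigma_-$. It follows that
$$|\langle\gamma_i,q\rangle|\le(\sigma_-w_{\min})^{-1/2}\le\kappa/w_{\min}.$$
Now (C.1) gives $\sigma_-|q_j|\le1+\sigma_+\kappa/w_{\min}$. Hence $\|\nabla Z(0)^{-1}\|\le\beta:=2\kappa^2/w_{\min}$.

Take $c_0=1/(4C)$, so that $R=1/(2\beta C\kappa^2)$. For $h=\|q\|\le R$, a Neumann series gives $\|\nabla Z(q)^{-1}\|\le2\beta$. Newton's method is invariant under affine changes of variables, so its next iterate satisfies
$$\|q^+\|\le2\beta\,\|\nabla Z(q)q-Z(q)\|\le\beta C\kappa^2h^2=\frac{h^2}{2R}.$$
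Finally, $\|Z(q)\|\le C\kappa h\le h/(2R)$. ∎

### C.4 Proof of Theorem 5.2

We have $\log(1/\epsilon_0)=O(\log(2\kappa/w_{\min}))$, so Theorem 5.1 gives both round counts.

With target gap $\epsilon_0$, Lemma 5.1 gives $\|\log(\hat p/p^*)\|_\infty\le R/2$, and hence $\|\hat p/p^*-\mathbf 1\|_\infty\le R$. By Lemma 5.2 and induction, the $k$th Newton iterate satisfies
$$\|z(p)\|_\infty\le\frac{\|p/p^*-\mathbf 1\|_\infty}{2R}\le2^{-2^k}.$$
This proves (a).

With target gap $\epsilon_0\epsilon^2$, the same argument gives $\|\hat p/p^*-\mathbf 1\|_\infty\le R\epsilon$. Lemma 5.2 then proves (b). ∎

## Appendix D. Proof of Theorem 6.1

*Approximate equilibria are close to $p^*$.* Let $\|z(p)\|_\infty\le\epsilon\le1/2$. Since $\langle p,\mathbf 1+z(p)\rangle=1$, we have $|p|\le2$. Cauchy–Schwarz, Lemma 3.1 and convexity give
$$|p-p^*|^2\le6H(p^*,p)\le12\kappa\,\Delta(p)\le12\kappa\epsilon\,|p-p^*|.$$
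Hence
$$|p-p^*|\le12\kappa\epsilon.\tag{D.1}$$

*Two markets.* Let $M=\lfloor\sqrt\kappa\rfloor$ and $w=1/(2M+2)$. Let $\omega$ be a root of
$$\omega+\frac1\omega=2-\frac4{1-\sigma}.$$
For either value of $\sigma$, the right side has absolute value $2+4/(\kappa-1)$. So $\omega$ is real, and $|\omega|^k=\Theta(1)$ for $|k|\le M$.

For $a\in\{0,\kappa^{-3}\}$, put $\tilde p_k=w\exp(a\omega^k)$ for $-M\le k\le M$. Build a market on the goods $-M,\dots,M$ and one extra good as follows.

- Each consecutive pair of goods has a player with budget $w$, elasticity $\sigma$ and equal coefficients on the two goods.
- Each of the goods $\pm M$ has a player who values only that good. Her budget clears it at $\tilde p$, and equals $(1/2+o(1))w$.
- One more player values only the extra good. She holds the remaining budget $(1+o(1))w$, which we take as that good's price in $\tilde p$.

Use the expansion $1/(1+\exp(-s))=1/2+s/4+O(|s|^3)$. The spending on an interior good $k$ at $\tilde p$ is
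$$w\Big(1+\frac{1-\sigma}4\Big(2-\omega-\frac1\omega\Big)a\omega^k+O(\kappa^3a^3)\Big)=\tilde p_k\,\big(1+O(\kappa^{-6})\big).$$
So $\tilde p$ is an $O(\kappa^{-6})$-approximate equilibrium. By (D.1), every $\kappa^{-5}$-approximate equilibrium lies within $O(\kappa^{-4})$ of $\tilde p$.

The values of $\tilde p_0$ in the two markets differ by $\Omega(\kappa^{-7/2})$. For large $\kappa$, good $0$ must therefore output different prices in them. Within its component, the markets differ only in the budgets of the two end players. These are at distance $2M+1$ from good $0$, so at least $M$ rounds are needed. ∎
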